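# Identifiability and Recovery of Episodic Coordination When the Actors Choose the Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether episodic coordination in a regime-switching Hawkes process can be recovered when the hidden regime is chosen by actors who watch the event stream and want to look routine. In place of the usual exogenous Markov chain, we allow every non-anticipating switching rule. With additive, birth-time gated excitation, the unlabeled stream still identifies the routine kernels, the active kernels and the law of the birth states. No kernel separation or posterior-accuracy condition is needed. With present-time gating, or with regimes that only reroute excitation, coordination can have exactly the law of a static network.

Our main result determines the cost of recovery. For $K$ actors, degree $k$, weakest active link $\alpha$ and no active self-excitation, one estimator recovers the exposed senders and their receivers under every switching rule in time $(k\log K/\alpha)^{O(k)}$. The order of the exponent is sharp. For equal decay rates, a weak sender can hide in the uncertainty created by its partners, and the minimax observation time is $\alpha^{-\Theta(k)}$. Even with distinct decay rates, a fully coupled group of size $k$ can stay undetectable for time $e^{ck}$.

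## 1 Introduction

Trades, logins and messages arrive as timestamped events, and a colluding group leaves its trace in the way one member's events trigger another's. Anonymous (2026) models this as an extra block of Hawkes excitation that is switched on during hidden episodes, and asks whether the stream reveals the episodes, the senders and the receivers. The answers given there are conditional. Identifiability assumes that birth states are observed or consistently recovered. Recovery assumes an accurate E-step and local curvature, and then needs active time proportional to $\alpha^{-2}\log K$.

Beneath these conditions lies a stronger one: the episodes come from a Markov chain that ignores the events. Colluders need not behave that way. They can stop after a suspicious burst, or act so as to cancel the evidence left by a partner. There is then no fixed transition matrix to estimate and no mixing to rely on. It is unclear whether anything remains identifiable.

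We show that additive birth-time coordination cannot be hidden forever, but can be hidden for a very long time. Two facts limit the actors. They cannot prevent their neighborhood from occasionally falling silent, and silence erases their hidden state. They also cannot violate a balance between the excitation that an actor sends and receives. On the other hand, the necessary silences have probability $\alpha^{\Theta(k)}$, and we prove that no method avoids a cost of this form.

We prove the following.

1. The event law determines the kernels and the law of the birth states, for any finite number of regimes and any switching rule (Theorem 1).
2. This fails under present-time gating, and for regimes with equal total output (Theorem 2).
3. Senders and receivers can be recovered from one stream, uniformly over switching rules, without assumptions on a posterior or an optimizer (Theorem 3).
4. For equal decay rates, the minimax observation time is $\alpha^{-\Theta(k)}$ (Theorem 4 and Corollary 1). An exponential cost also occurs with separated kernels (Theorem 5).

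Table 1 summarizes these results.

## 2 Related Work

The model and the recovery target come from Anonymous (2026). Earlier Markov-modulated Hawkes models (Wang et al., 2012; Wu et al., 2022) also use an exogenous chain. Bonnet & Robin (2025) prove identifiability in discrete time when such a chain switches the baseline. In Morariu-Patrichi & Pakkanen (2022) the state reacts to events but is observed. We follow their convention that an event carries the state it has just produced. Peng et al. (2026) study one specified event-triggered hidden state. We know of no earlier guarantee for a hidden Hawkes regime with arbitrary feedback.

Linkerhägner et al. (2026) show that time of order $\log K$ is necessary and sufficient for recovering sparse, weakly coupled static networks. Mossel & Sridhar (2026) recover the undirected graph in polylogarithmic time when baselines and kernel shapes vary deterministically and each edge has a fixed jump size. We borrow their short event patterns and antisymmetric pair counts; related patterns appear in Bresler et al. (2018). Our task is to decide whose jumps vary, when an adversary chooses the variation.

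Choosing hidden actions so as to preserve an observed law is familiar from insider trading (Kyle, 1985; Çetin & Xing, 2013) and covert communication (Bash et al., 2013). Our constructions use one-bit feedback quantization (Daubechies & DeVore, 2003), the extraction of a fair coin from a smooth law (Mineka, 1973), and averaged Fourier bounds of the kind used for Bernoulli convolutions (Peres et al., 2000). The linear independence argument in Theorem 1 goes back to Borel (1897) and Teicher (1963).

## 3 Strategically Switching Point Processes and Failure Modes

There are $K$ actors. Marks are covered by treating each actor–mark pair as an actor. The stream starts empty, and we observe its times and actors $(t_n,c_n)$ on $[0,T]$. Event $n$ has a hidden label $Z_n\in\{0,1\}$, dormant or active. Given the full past, actor $i$ has intensity

$$
\lambda_i(t)=\nu_i+\sum_{t_n<t}\phi^{Z_n}_{c_ni}(t-t_n),\qquad 
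\phi^z_{ji}(u)=a_{ji}\beta_0e^{-\beta_0u}+z\,b_{ji}\beta_1e^{-\beta_1u}. \tag{1}
$$

Here $\nu_i>0$, the routine couplings $a$ and active couplings $b$ are nonnegative, and $\theta=(\nu,a,b)$. If $b_{ji}>0$, then $j$ is a *sender* and $i$ is one of its *receivers*. We write $\mathcal S$ and $\mathcal R$ for the two sets.

**Switching rules.** A switching rule specifies, for each $n$, the conditional law of $Z_n$ given $(t_l,c_l,Z_l)_{l<n}$ and $(t_n,c_n)$. It is otherwise arbitrary. Any hidden mechanism compatible with (1) induces such a rule by conditioning. Examples include an exogenous chain, separate gates for overlapping groups, and strategies with private randomness and unbounded memory.

**Exposure.** A sender is *$\omega$-exposed* if it has at least $\omega T$ active-born events and at least $\omega T$ dormant-born events. Both counts matter. When $\beta_0=\beta_1$, a sender that is always active is the same as a non-sender with larger routine couplings.

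**Two failure modes.** In (1) a label is frozen at birth, and activation increases the total output of the event. *Present-time gating* drops the first property by replacing every $Z_n$ in (1) with a current gate $Z(t-)$. *Rerouting* drops the second by changing only who receives the excitation.

## 4 Identifiability and Recovery

The first theorem concerns a larger model than (1). Each actor has finitely many *regimes*, and the switching rule assigns one to each event. A regime is a vector $(\phi_1,\dots,\phi_K)$ of nonnegative outgoing kernels. Each kernel is a finite real linear combination of functions $u^me^{-\beta u}$ with $\beta>0$ and integer $m\ge0$. The *total* of a regime is the function $\sum_i\phi_i$.

**Theorem 1** (Identifiability under every switching rule). *Consider two such models with positive baselines. Suppose that, within each model, distinct regimes of the same actor have distinct totals. If the unlabeled streams have the same law on some interval $[0,T]$, $T>0$, then the baselines agree. So does the joint law on $[0,T]$ of the events and the regimes attached to them.*

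The proof is in Appendix A.1. The numbers of regimes, the decay rates and the rules are all unknown. In (1) the condition on totals holds automatically. If every sender uses both labels with positive probability, the theorem recovers its two regimes, and the larger is the active one. Thus the active block and the posterior law of the senders' birth states are identified, even when $\beta_0=\beta_1$.

**Theorem 2** (Exact camouflage).

*(a) Use present-time gating. Suppose that $\beta_0=\beta_1$, or that $\beta_0>\beta_1$ and $b$ has rank one. For each $q\in(0,1)$ there is a hidden gate under which the stream is exactly a static Hawkes process with decay rate $\beta_0$ and couplings $a+q(\beta_1/\beta_0)b$.*

*(b) Use birth-time gating with two actors $i=\pm1$, unit baselines, and regimes $z=\pm1$ with $\phi^z_{ji}(u)=\frac14(1+zi)e^{-u}$. There is a switching rule under which the stream is exactly a static Hawkes process with all kernels $\frac14e^{-u}$. At every event, each regime has probability at least $3/8$ given the stream so far.*

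The proof is in Appendix A.2. Theorem 2 of Anonymous (2026) gives non-identifiability from a time-averaged kernel. Here the entire observed laws coincide.

**Recovery from one stream.** Call $j\ne i$ a *neighbor* of $i$ if some routine or active coupling joins them in either direction. Let $\mathcal N_i$ consist of $i$ and its neighbors.

**Assumption 1.** *The rates $\beta_0,\beta_1$ are known and may be equal. For given $M\ge1$, $\rho<1$, $k\ge1$ and $\alpha\in(0,1]$:*

1. *$M^{-1}\le\nu_i\le M$ and $\sum_j(a_{ji}+b_{ji})\le\rho$ for all $i$;*
2. *every actor has at most $k$ neighbors;*
3. *$b_{ii}=0$, and every nonzero $b_{ji}$ is at least $\alpha$.*

From now on, $c$ and $C$ denote positive constants depending only on $M,\rho,\beta_0,\beta_1$.

**Theorem 3** (Recovery under every switching rule). *Let $\omega\in(0,1]$, $\delta\in(0,1/2]$ and $T\ge2$ satisfy*

$$
T\ \ge\ \Big(\frac{Ck\log(KT/\delta)}{\alpha\omega}\Big)^{Ck}. \tag{2}
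$$

*For every $\theta$ satisfying Assumption 1 and every switching rule, the estimator of §5 has both of the following properties with probability at least $1-\delta$.*

*(a) $\widehat{\mathcal S}\subseteq\mathcal S$ and $\widehat{\mathcal R}\subseteq\mathcal R$.*

*(b) Every $\omega$-exposed sender is in $\widehat{\mathcal S}$, and all its receivers are in $\widehat{\mathcal R}$.*

The proof is in Appendix A.3. In particular, recovery is exact when all senders are exposed.

Table 1: What the worst switching rule can achieve.

| Setting | Outcome | Result |
|---|---|---|
| Birth-time gating, distinct totals | Identifiable | Theorem 1 |
| Present-time gating or rerouting | Exact camouflage is possible | Theorem 2 |
| Assumption 1, routine parameters known | Polynomial observation time | Remark 1 |
| Assumption 1, routine parameters unknown | Time $\alpha^{-O(k)}$, sharp for equal rates | Theorems 3 and 4 |
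| Fully coupled group, $\beta_0=2\beta_1$ | Undetectable for time $e^{ck}$ | Theorem 5 |

## 5 Estimator

The estimator never infers the labels. It tests consequences of a candidate parameter that hold under all switching rules. For a large constant $C_0$, put

$$
\Lambda=C_0\log\frac{KT}{\delta},\quad G=\frac{k\Lambda}{\alpha\omega},\quad \varepsilon=G^{-40},\quad h=\varepsilon^2,\quad L=5+\frac{50\log G}{\beta_0\wedge\beta_1}.
$$

Throughout, $U$ denotes a set of at most $4k+4$ actors, and $N_i$ counts the events of actor $i$. Primes refer to a candidate $\theta'$ satisfying Assumption 1.

**Audits.** Let $j\in U$ and $u\in\{0,1,2,3,4\}$. A *$(U,j,u)$-audit* is a time $\sigma=t_n+u\le T-1$ such that $c_n=j$, $t_n\ge L$, and $U$ has no other event in $[t_n-L,\sigma]$. If $U\supseteq\mathcal N_i$, the intensity of $i$ at an audit essentially depends on one label only.

**Probes.** Let $B_i^0=1$, and for $1\le m\le4$ let

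$$
B_i^m(\sigma)=h^{-m}\prod_{r=1}^m\mathbf 1\{N_i(\sigma+(r-1)h,\ \sigma+rh]\ge1\}.
$$

Write $s_i=\beta_0a_{ii}$ and $(x)_{m,s}=x(x+s)\cdots(x+(m-1)s)$. Expand a polynomial $Q$ of degree at most four as $\sum_mQ_m\,(x)_{m,s_i'}$, and set $\widehat Q_i(\sigma)=\sum_mQ_mB_i^m(\sigma)$. This estimates $Q(\lambda_i(\sigma+))$.

**Outflow.** Let $n_j=N_j(T)/T$ and $\Pi_{ji}=(hT)^{-1}\int_0^TN_j[t-h,t)\,dN_i(t)$. Define

$$
\mathrm{Out}_{j,U}(\theta')=\sum_{i\in U}(\Pi_{ji}-\Pi_{ij})+\beta_1(n_j-\nu_j')+(\beta_0-\beta_1)\sum_la'_{lj}n_l .
$$

The first sum estimates excitation sent minus excitation received. The remaining terms estimate excitation received.

**Algorithm 1.** Retain $\theta'$ if it passes all the following tests.

- **(A)** For all $i,j,u$ and $U\supseteq\mathcal N_i'\cup\{j\}$, put $x_z=\nu_i'+\phi'^{\,z}_{ji}(u)$ and $Q(x)=(x-x_0)^2(x-x_1)^2$. The average of $\widehat Q_i$ over $(U,j,u)$-audits must be at most $\sqrt\varepsilon$. If $j=i$, the average of $B_i^1$ must also be within $\sqrt\varepsilon$ of $x_0$.
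- **(B)** For each non-receiver $i$ of $\theta'$, put $\lambda_i'(\sigma)=\nu_i'+\sum_{t_n\le\sigma}\phi'^{\,0}_{c_ni}(\sigma-t_n)$ and $Q(x)=(x-\lambda_i'(\sigma))^2$. The average of $\widehat Q_i$ over the grid $4h\mathbb Z\cap[0,T-1]$ must be at most $\sqrt\varepsilon$.
- **(C)** For each non-sender $j$ of $\theta'$ and each $U\supseteq\mathcal N_j'$, the value $\mathrm{Out}_{j,U}(\theta')$ must be within $\sqrt\varepsilon$ of $\beta_0n_j\sum_ia'_{ji}$.

**Output.** Report an actor as a sender, or as a receiver, if it has that role in every retained candidate. Report nobody if some audit family is empty or no candidate is retained.

## 6 Adversarial Stress Tests

Waiting for silences may look wasteful. The next result shows that their cost is intrinsic.

Take $K>k$, unit baselines and $\beta_0=\beta_1=1$. One receiver is excited by $k-1$ *covers* and one *suspect*. Each cover has active coupling $1/(4k)$ to the receiver and labels its events by independent fair coins. Under $P_0$, the suspect has routine coupling $\alpha/2$ to the receiver. Under $P_1$, it instead has active coupling $\alpha$. All other couplings vanish.

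**Theorem 4** (A weak sender can hide behind its partners). *There is an absolute constant $C$ with the following property. Let $k\ge11$ and $\alpha\le1/(Ck)$. The suspect has a switching rule under $P_1$ for which the two observed laws on $[0,T]$ are within $1/100$ in total variation whenever*

$$
T\le(Ck\alpha)^{-\lfloor(k-1)/10\rfloor}.
$$

*If also $T\ge C\alpha^{-2}$, then under both laws all senders are $\frac14$-exposed with probability at least $0.9$.*

Say that an estimator *fails* if all senders are $\frac14$-exposed and yet $(\widehat{\mathcal S},\widehat{\mathcal R})\ne(\mathcal S,\mathcal R)$. Let $T^\star$ be the infimum of the times beyond which failure probability at most $1/4$ is achievable, uniformly over Assumption 1 and all switching rules.

**Corollary 1** (Minimax observation time). *Let $\beta_0=\beta_1=1$, $\rho\ge1/4$, $60\le k<K$ and $\alpha\le c(k\log K)^{-2}$. Then*

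$$
\alpha^{-k/25}\ \le\ T^\star\ \le\ \alpha^{-Ck}.
$$

Both statements are proved in Appendix A.4. No fixed power of $1/\alpha$ suffices for all degrees, although a constant fraction of every sender's events is active-born.

The last construction has separated kernels and hides an entire group. Its active block has the gated rank-one form of Anonymous (2026), diagonal included.

**Theorem 5** (Hiding a group despite kernel separation). *Take $k$ actors with unit baselines, $\beta_0=2$ and $\beta_1=1$. Under $P_0$, let $a_{ji}=1/(8k)$ and $b_{ji}=0$ for all $i,j$. Under $P_1$, let $a_{ji}=0$ and $b_{ji}=1/(2k)$. There are $c>0$ and switching rules such that, for $T=e^{ck}$ and $k\to\infty$, the total variation distance between the observed laws tends to zero. Under $P_1$, all actors are $\frac14$-exposed with probability tending to one.*

The proof is in Appendix A.5.

## 7 Conclusion

Episodic coordination remains identifiable without exogeneity, Markov dynamics or temporal separation. It suffices that each event's regime is fixed at birth and affects its total output, and neither property can simply be dropped. Strategic timing does change the cost. Partners create uncertainty in which a weak sender can hide, so the degree of the network enters the exponent of the observation time.

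## 8 Limitations

Theorem 3 assumes known decay rates, constant baselines and no active self-excitation. It recovers roles rather than individual edges. Its estimator is an exhaustive search with large constants, and we report no experiments.

Corollary 1 determines the order of the exponent, not its constant, and only for equal decay rates. The optimal dependence on $\alpha$ for distinct rates remains open. The example in Theorem 5 is covered by Theorem 1, but its diagonal places it outside Assumption 1. Finally, our hiding rules may switch at every event. A minimum episode length might make recovery easier.

## A Proofs

### A.1 Theorem 1: Identifiability

**Step 1. The density of the next event.** The first event has density $\nu_ie^{-t\sum_j\nu_j}$, so the baselines agree. Fix $n$ and actors $c_1,\dots,c_n,i$. For a regime sequence $\boldsymbol\phi=(\phi^{(1)},\dots,\phi^{(n)})$, let $\Phi^{(l)}(u)=\int_0^u\sum_j\phi_j^{(l)}$. The first $n+1$ events have density

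$$
e^{-t\sum_j\nu_j}\sum_{\boldsymbol\phi}w_{\boldsymbol\phi}\Big(\nu_i+\sum_l\phi_i^{(l)}(t-t_l)\Big)\exp\Big(-\sum_l\Phi^{(l)}(t-t_l)\Big) \tag{3}
$$

at $t_1<\dots<t_n<t$. The weight $w_{\boldsymbol\phi}$ is the product of the intensities and label probabilities at the first $n$ events. Because labels are frozen at birth, it does not depend on $(t,i)$. For almost every $(t_1,\dots,t_n)$, the two models give the same function (3) on $(t_n,T)$. By analyticity they give the same function on $\mathbb R$.

**Step 2. Generic birth times.** If $D_1,\dots,D_n$ are decaying exponential polynomials, not all zero, then $\sum_lD_l(-t_l)$ is a nonzero analytic function of $(t_1,\dots,t_n)$. Its zero set is null. Hence, for almost all birth times, two sequences of kernels or totals from the two models have the same shifted sum only if they agree term by term.

**Step 3. Linear independence.** Subtract the two versions of (3) and group the terms by their sequence of totals. This gives $\sum_mf_me^{-g_m}=0$, where each $f_m$ and $g_m$ is a constant plus a decaying exponential polynomial.

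By Step 2, each difference $g_m-g_{m'}$ with $m\ne m'$ is nonconstant. As $t\to-\infty$, it eventually has a fixed sign and its modulus grows at least exponentially. Each nonzero $f_m$ is eventually bounded away from zero and grows at most exponentially. Among the terms with $f_m\ne0$, the one with the smallest $g_m$ would therefore dominate the sum. So every $f_m$ vanishes.

**Step 4. Matching regimes.** Each group contains at most one term from each model. Thus, for all $i$,

$$
w\Big(\nu_i+\sum_l\phi_i^{(l)}(t-t_l)\Big)=w'\Big(\nu_i+\sum_l\phi_i'^{(l)}(t-t_l)\Big),
$$

where a missing term has weight zero. Letting $t\to+\infty$ gives $w=w'$. If $w>0$, Step 2 gives $\boldsymbol\phi=\boldsymbol\phi'$. The weights and regimes determine the law of the labeled stream. ∎

### A.2 Theorem 2: Exact camouflage

**Part (a).** Put $Y_i^r(t)=\sum_{t_n\le t}b_{c_ni}e^{-\beta_r(t-t_n)}$ and $B=\beta_1\sum_iY_i^1$. Under either hypothesis there is an observable $p_t\in(0,q]$ with $p_tY_i^1=qY_i^0$ for every $i$. We take $p_t=q$ until the first sender event. Between events, $p_t$ is smooth and nonincreasing.

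At time zero and after each event, redraw the gate so that it is on with probability $p_t$. Between events, turn it on at rate $pB$ and off at rate $-\dot p/p$. By Bayes' rule, its conditional probability $\hat p$ given the stream satisfies, between events,

$$
\frac{d\hat p}{dt}=pB(1-\hat p)+\frac{\dot p}{p}\,\hat p-B\hat p(1-\hat p).
$$

The solution is $\hat p=p$. In the observed filtration, the active part of the intensity is therefore $p\beta_1Y_i^1=q\beta_1Y_i^0$. This gives the intensity of the stated static process, and the observed intensity determines the law (Brémaud, 1981).

**Part (b).** Let $Y=\sum_{t_n\le t}e^{-(t-t_n)}$ and $V=\sum_{t_n\le t}Z_ne^{-(t-t_n)}$, so that $\lambda_i(t+)=1+(Y+iV)/4$. We maintain the following invariant: given the stream, $V$ has mean zero and lies in an interval of length at most 2.

The total intensity does not depend on $V$. Silence therefore only contracts $V$, which preserves the invariant. An event of actor $i$ reweights the law of $V$ by $\lambda_i$ and moves its mean to $m=i\,\mathbb E[V^2\mid\text{stream}]/(4+Y)$. The invariant bounds the second moment by 1, so $|m|\le1/4$.

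Give the new event label $+1$ on the lowest fraction $(1-m)/2$ of the reweighted law and $-1$ on the rest, randomizing at the threshold $\tau$. Then $V+Z_n$ has mean zero and lies in $[\tau-1,\tau+1]$. The invariant is restored, and both observed intensities always equal $1+Y/4$. ∎

### A.3 Theorem 3: Finite-sample recovery

Steps 1–4 construct an event of probability at least $1-\delta$. Steps 5–8 are deterministic on that event.

Implicit constants do not depend on $C_0$. We take $C_0$ large, so that $G$ exceeds any constant needed below. By (2), we may then assume $T\ge G^{C_1k}$ with $C_1$ as large as needed. Every union bound involves at most $(KT)^{Ck}$ events.

**Step 1. A dominating process.** Construct the stream by thinning independent unit Poisson measures on $[0,\infty)^2$, one per actor (Brémaud & Massoulié, 1996). Draw labels using independent uniform variables. The same Poisson measures, with every label set to 1, give an ordinary Hawkes process $\bar N$. By induction over events, $\bar N$ contains the stream. Its immigrants, the points below height $\nu_i$, belong to the stream under every rule.

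We use the Poisson cluster representation of $\bar N$ (Hawkes & Oakes, 1974). Put $\rho'=(1+\rho)/2$, and choose $c>0$ such that $\sum_j\int e^{cu}\phi^1_{ji}(u)\,du\le\rho'$ for all $i$. Summing over generations shows that each actor has mean event rate at most $M/(1-\rho')$. This remains true when an event is weighted by $e^{cu}$, where $u$ is the time since its immigrant ancestor. So, with probability at least $1-CKTe^{-c\Lambda}$, no event in $[0,T]$ comes more than $\Lambda$ after its immigrant.

Next fix $i$ and an interval $I$ of length 2. Let $\psi_j(s)$ be the log moment generating function, at $\vartheta$, of the number of $i$-events in $I$ in a cluster rooted at $(j,s)$. It is the increasing limit, starting from zero, of the iteration

$$
\psi_j(s)=\vartheta\mathbf 1\{j=i,\ s\in I\}+\sum_l\int\phi^1_{jl}(u)\big(e^{\psi_l(s+u)}-1\big)\,du .
$$

Take $\vartheta>0$ so small that $\rho(e^x-1)\le\rho'x$ for $0\le x\le\vartheta/(1-\rho')$. Induction gives $\sum_j\sup\psi_j\le\vartheta/(1-\rho')$ and $\sum_j\int\psi_j\le2\vartheta/(1-\rho')$. Hence

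$$
\log\mathbb Ee^{\vartheta\bar N_i(I)}=\sum_j\nu_j\int(e^{\psi_j}-1)\le C .
$$

With probability at least $1-\delta/4$, the bound on cluster lengths holds and

$$
\text{every actor has at most }\Lambda\text{ events in each unit interval of }[0,T]. \tag{4}
$$

Under (4), all $\lambda_i$ and $\lambda_i'$ are $O(\Lambda)$, as are their derivatives between events. By the choice of $L$, a $(U,j,u)$-audit $\sigma=t_n+u$ with $U\supseteq\mathcal N_i$ satisfies

$$
\lambda_i(\sigma+)=\nu_i+\phi^{Z_n}_{ji}(u)+O(\varepsilon). \tag{5}
$$

**Step 2. Audits cannot be prevented.** Fix $j\in U$ and divide time into blocks of length $\Lambda+L+7$. Call the last $L+7$ units of a block its window. Among the clusters of $\bar N$ born in the block, the number that have a $U$-event in the window is Poisson with mean at most $Ck(L+7)$.

These clusters include the childless immigrants of actor $j$ that arrive between $L$ and $L+1$ units into the window. The mean number of those is at least $M^{-1}e^{-k-1}$. So with probability at least $G^{-Ck}$, there is exactly one such immigrant and no other cluster born in the block has a $U$-event in the window.

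These events are independent across blocks. By Step 1, earlier clusters do not reach the window, so each success gives an audit of the actual stream at all five lags. By Chernoff's bound, with probability at least $1-\delta/4$, every pair $(U,j)$ has at least $G^{-Ck}T$ successes.

**Step 3. Probes estimate powers of the intensity.** Cap all intensities at a level $\bar\Lambda=C\Lambda$ exceeding the bound of Step 1 by $4\beta_0$. The capped stream equals the original one under (4), so we may prove the remaining concentration bounds for it.

Let $\sigma$ be a stopping time with $\lambda_i(\sigma+)\le\bar\Lambda-4\beta_0$. Consider the Poisson points of $\mathcal N_i$ below height $\bar\Lambda$ in the next $m$ cells of length $h$. The chance of more than $m$ points, including an $i$-point in each cell, is $O(k(h\Lambda)^{m+1})$. The chance of exactly one $i$-point per cell and no other point is $(h\bar\Lambda)^m(1+O(kh\Lambda))$.

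In the latter case, if the earlier points were accepted, the $r$th is accepted with probability $(\lambda_i(\sigma+)+(r-1)s_i+O(h\Lambda))/\bar\Lambda$. This holds whatever their labels, because $b_{ii}=0$. Therefore

$$
\mathbb E[B_i^m(\sigma)\mid\mathcal F_\sigma]=(\lambda_i(\sigma+))_{m,s_i}+O(kh\Lambda^{m+1}),
$$

where $\mathcal F_\sigma$ is the full past, labels included.

Within an audit family, or along the grid, the probe windows are disjoint, and $B_i^m\le h^{-4}$. Apply Azuma's inequality, with a union bound over the number of terms. With probability at least $1-\delta/4$, every such family with at least $G^{-Ck}T$ terms satisfies

$$
\operatorname{avg}\big[B_i^m(\sigma)-(\lambda_i(\sigma+))_{m,s_i}\big]=O(\varepsilon). \tag{6}
$$

On the grid, with $m=1$, the same argument allows each weight $\sum_{t_n\le\sigma,\,c_n=j}e^{-\beta_0(\sigma-t_n)}$, truncated at its bound under (4). Every $\lambda_i'$ is a combination of these weights and the constant 1, with coefficients of bounded sum. In test (B) we have $\widehat Q_i=B_i^2-(s_i'+2\lambda_i')B_i^1+\lambda_i'^2$. So, simultaneously for all candidates,

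$$
\operatorname{avg}\widehat Q_i=\operatorname{avg}\big(\lambda_i(\sigma+)-\lambda_i'(\sigma)\big)^2+O(\varepsilon+\Lambda|s_i-s_i'|). \tag{7}
$$

**Step 4. A conservation law.** For predictable $|H|\le A$ and intensity at most $\bar\Lambda$, the martingale Bernstein inequality (van de Geer, 1995) gives

$$
\mathbb P\Big(\Big|\int_0^TH\,(dN_i-\lambda_i\,dt)\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2(A^2\bar\Lambda T+Ax)}\Big).
$$

Apply it with $x=\varepsilon T/k$ to the integrands

$$
1,\qquad\lambda_j,\qquad h^{-1}N_j[t-h,t),\qquad\mathbf 1\{N_U[t-w,t)\ge1\}\ \ \text{for }w\in\{h,G^{-3}\},
$$

each truncated at its bound under (4). All the resulting bounds hold together with probability at least $1-\delta/4$.

Call a $U$-event *$w$-crowded* if another $U$-event lies within distance $w$. The last integrand shows that

$$
\#\{w\text{-crowded }U\text{-events}\}\le C(k^2\Lambda^2w+\varepsilon)T. \tag{8}
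$$

Let $n_j^1T$ be the number of active-born events of $j$, and put $F_{ji}=\beta_0a_{ji}n_j+\beta_1b_{ji}n_j^1$. Compensating $dN_i$ gives

$$
\Pi_{ji}=\frac1T\sum_{c_n=j}\frac1h\int_{t_n}^{(t_n+h)\wedge T}\lambda_i\,dt+O(\varepsilon).
$$

If $t_n\le T-h$ is not $h$-crowded in $\mathcal N_i\cup\{j\}$, the inner average is $\lambda_i(t_n)+\phi^{Z_n}_{ji}(0)+O(h\Lambda)$. Each remaining event contributes an error $O(\Lambda)$. Using (8) and then compensating $dN_j$, we obtain

$$
\Pi_{ji}=\frac1T\int_0^T\lambda_i\lambda_j\,dt+F_{ji}+O(\Lambda\varepsilon). \tag{9}
$$

The integral is symmetric in $i$ and $j$, so it cancels in $\Pi_{ji}-\Pi_{ij}$. Integrating (1) gives

$$
n_j=\nu_j+\sum_l(a_{lj}n_l+b_{lj}n_l^1)+O(\varepsilon). \tag{10}
$$

Hence the last two terms of $\mathrm{Out}_{j,U}(\theta)$ sum to $\sum_lF_{lj}+O(\varepsilon)$. For $U\supseteq\mathcal N_j$, it follows that

$$
\mathrm{Out}_{j,U}(\theta)=\sum_iF_{ji}+O(G\varepsilon). \tag{11}
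$$

**Step 5. The truth is retained.** The true parameter passes (A) by (5) and (6), passes (B) by (7), and passes (C) by (11). This proves (a).

For (b), fix a retained $\theta'$ and an $\omega$-exposed sender. We show that this sender and its receivers have the same roles in $\theta'$.

**Step 6. What the audits determine.** Use (A) with $j=i$, $U=\mathcal N_i\cup\mathcal N_i'$ and $u=0,1$. By (5) and (6), the quantity $\nu_i-\nu_i'+(s_i-s_i')e^{-\beta_0u}$ is $O(\sqrt\varepsilon)$ at both lags. So

$$
|\nu_i-\nu_i'|+|s_i-s_i'|=O(\sqrt\varepsilon). \tag{12}
$$

Now take any $i,j$ and $U\supseteq\mathcal N_i\cup\mathcal N_i'\cup\{j\}$. By (5), (6) and (12), test (A) bounds the audit average of $Q(\nu_i+\phi^{Z_n}_{ji}(u))$ by $C\sqrt\varepsilon$. Let $z$ be a majority label among the $(U,j,u)$-audits. Since $Q$ is a product of two squares, some $z'\in\{0,1\}$ satisfies

$$
|\phi^z_{ji}(u)-\phi'^{\,z'}_{ji}(u)|\le C\varepsilon^{1/8}=CG^{-5}. \tag{13}
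$$

Two of the five lags share the same pair $(z,z')$. If $\beta_0\ne\beta_1$, the two exponentials are linearly independent on those lags. Whether or not the rates are equal, we conclude that

$$
(\beta_0-\beta_1)(a_{ji}-a_{ji}')=O(G^{-5})\quad\text{for all }i,j. \tag{14}
$$

**Step 7. Senders.** Suppose that the exposed sender $j$ is not a sender of $\theta'$. At lag zero, (13) reads

$$
|\phi^z_{ji}(0)-\beta_0a_{ji}'|\le CG^{-5}. \tag{15}
$$

If $b_{ji}>0$, only one label $z$ can satisfy (15), because $\alpha\ge1/G$. For two receivers $i,i'$ of $j$, choose $U$ to contain the true and candidate neighborhoods of both. The majority label for this $U$ satisfies (15) for both receivers. If $b_{ji}=0$, the label is irrelevant. Hence a single $z$ satisfies (15) for every $i$.

Take $U=\mathcal N_j\cup\mathcal N_j'$. By (12) and (14), $\mathrm{Out}_{j,U}(\theta')=\mathrm{Out}_{j,U}(\theta)+O(G^{-4})$. Test (C), together with (11) and (15), now gives

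$$
\beta_1(n_j^1-zn_j)\sum_ib_{ji}=O(G^{-4}).
$$

By exposure, the left side has modulus at least $\beta_1\omega\alpha\ge\beta_1/G$. This is a contradiction.

**Step 8. Receivers.** Suppose that $b_{ji}>0$ for the exposed sender $j$, but $i$ is not a receiver of $\theta'$. Put $D(t)=\lambda_i(t+)-\lambda_i'(t)$. By test (B), (7) and (12), the grid average of $D^2$ is $O(G^{-19})$.

At a $j$-event, $D$ jumps by $\beta_0(a_{ji}-a_{ji}')+Z_n\beta_1b_{ji}$. For one of the two labels, this has modulus at least $\beta_1\alpha/2$. There are at least $\omega T$ events with that label.

Put $w=G^{-3}$. By (4) and (8), at least half of these events lie in $[1,T-2]$ and are not $w$-crowded in $\mathcal N_i\cup\mathcal N_i'$. Between jumps, $|\dot D|\le C\Lambda$. So $|D|\ge\beta_1\alpha/8$ on an interval of length $w/2$ on one side of each such event. The intervals are disjoint and much longer than the grid spacing. The grid average of $D^2$ is therefore at least $c\alpha^2\omega w\ge cG^{-5}$, a contradiction. ∎

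**Remark 1** (Known routine parameters). Equations (9)–(11) need only $T\ge G^C$. If $\nu$ and $a$ are known, (10) estimates each active inflow. Equation (11) estimates each active outflow, with extra error $O(k\sqrt\varepsilon)$ if we use $U=\{i:|\Pi_{ji}-\Pi_{ij}|>\sqrt\varepsilon\}$. Thresholding at $c\alpha\omega$ then gives both conclusions of Theorem 3. The exponential cost comes entirely from learning what is routine.

### A.4 Theorem 4 and Corollary 1: The lower bound

The suspect will act exactly when an imaginary relabeling of the covers' past events would raise the receiver's intensity. That relabeling leaves the observed law unchanged.

Put $\gamma=1/(4k)$, $\Delta=\alpha/(2\gamma)=2k\alpha$ and $m=\lfloor(k-1)/10\rfloor$. Form $m$ disjoint teams of ten covers. Fix $\zeta\in(0,1)$, to be chosen in Step 4, and put $\ell=\log(1/\zeta)$.

**Step 1. The posterior under $P_0$.** Enlarge the observations to a *record* that also names the parent, if any, of each receiver event. Given the record up to time $t$, the cover labels are independent. An event with a child has label 1. A childless event of age $u$ has label 1 with probability

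$$
p(u)=\frac{\chi(u)}{1+\chi(u)}\ge0.4,\qquad\chi(u)=e^{-\gamma(1-e^{-u})}.
$$

For $t\ge\ell$, the ages in $[0,\ell]$ of a team's childless events form a Poisson process of intensity $5(1+\chi(u))$. These processes are independent across teams and independent of the suspect's event times.

**Step 2. Each team has a smooth hidden trace.** For one team, let $V=\sum Z_ne^{-(t-t_n)}$, summed over its childless events of age at most $\ell$. Let $\varphi$ be the characteristic function of $V$ given the record. An event of age $u$ contributes the factor $1-2p(1-p)(1-\cos(\xi e^{-u}))$ to $|\varphi(\xi)|^2$. The Poisson exponential formula gives, for $|\xi|\ge1$,

$$
\mathbb E|\varphi(\xi)|^2=\exp\Big(-10\int_0^\ell p(u)\big(1-\cos(\xi e^{-u})\big)\,du\Big)\le e^8\min(|\xi|,\zeta^{-1})^{-4}.
$$

Here we substituted $x=|\xi|e^{-u}$ and used that $\cos x/x$ has integral of modulus at most 2 over any subinterval of $[1,\infty)$.

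Add independent triangular noise on $[-\zeta,\zeta]$ to $V$. Call the result $W$, and let $f$ be its density given the record. The characteristic function of the noise has squared modulus at most $\min(1,16(\zeta\xi)^{-4})$. So $\mathbb E|\hat f(\xi)|^2\le C\min(1,\xi^{-4})$, and Plancherel's theorem gives $\mathbb E\|f'\|_2^2\le C$.

The support of $f$ lies in an interval of mean length at most 12. By Cauchy–Schwarz,

$$
\mathbb E\|f'\|_1\le C_2 \tag{16}
$$

for an absolute constant $C_2\ge1$, which does not depend on $\zeta$.

**Step 3. An invisible move.** Partition $\mathbb R$ into intervals of length $2\Delta$. Let $\iota(x)=x\pm\Delta$ exchange the two halves of each interval. Independently for each team, declare it *ready* with probability $\min\{1,f(\iota W)/f(W)\}$.

Given the record, a team is not ready with probability $\int(f-f\circ\iota)_+\le\Delta\|f'\|_1$. By (16) and independence,

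$$
\mathbb P(\text{no team is ready})\le(C_2\Delta)^m. \tag{17}
$$

If some team is ready, take the first one and replace its $W$ by $\iota W$. Then redraw the labels entering its $V$ from their conditional law given this new value.

On the event that a team is ready, its $W$ has sub-density $\min(f,f\circ\iota)$, which is invariant under $\iota$. The move therefore preserves the joint law of all the $W$'s and readiness indicators. Hence it preserves the law of the labels given the record. It changes $\gamma V$ by $\pm\alpha/2$, up to an error of at most $2\gamma\zeta$.

**Step 4. The switching rule.** Define an *ideal system* as follows. Each cover event carries a virtual label, initially its birth label. At every suspect event after time $\ell$, apply the move to the virtual labels. Generate receiver events and their parents as under $P_0$, but from the current virtual labels. Call the receiver's intensity $\lambda^{\rm id}$.

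Condition on the suspect's event times and induct over them. By Step 3, the record and the current virtual labels have the same joint law as the record and labels under $P_0$. So the ideal stream has exactly the law $P_0$, and (17) holds at every move.

Under $P_1$, let the suspect keep the same virtual labels privately. It completes the record by assigning each receiver event a virtual parent, with probabilities proportional to the terms of $\lambda^{\rm id}$. It labels its own event 1 if a move is made and raises $W$, and 0 otherwise. This is a non-anticipating rule, and the real cover labels are never changed.

Let $\lambda$ be the receiver's intensity computed from the real labels and the parameters of $P_1$. The difference $\lambda-\lambda^{\rm id}$ decays at rate 1 and jumps only at suspect events. Its jump has modulus at most $2\gamma\zeta$ if a move is made, and $\alpha/2$ otherwise.

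Couple the two systems until a receiver event occurs in only one of them. With $\zeta=(C_2\Delta)^m$, this gives

$$
\mathrm{TV}(P_0,P_1)\le\mathbb E^{\rm id}\!\int_0^T|\lambda-\lambda^{\rm id}|\,dt\le\frac{\alpha\ell}2+T\Big(2\gamma+\frac\alpha2\Big)\zeta\le k\alpha\log\frac1{k\alpha}+T(2C_2k\alpha)^m .
$$

For a large enough constant $C$ in the theorem, this is at most $1/100$.

**Step 5. Exposure.** Let $A$ be the number of active-born suspect events, and put $\mu=1+\gamma(k-1)/2$. Integrating $\lambda$ shows that, under $P_1$, the receiver's count is $\mu T+\alpha A$ plus an error with second moment $O(T)$. Under $P_0$, the same holds with $T/2$ in place of $A$.

Chebyshev's inequality and the total variation bound give $|A-T/2|=O(\sqrt T/\alpha)$ with $P_1$-probability at least $0.95$. The suspect's total count is Poisson with mean $T$, and each cover's two label counts are Poisson with mean $T/2$. For $T\ge C\alpha^{-2}$, another application of Chebyshev's inequality proves the exposure claim. ∎

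**Proof of Corollary 1.** The upper bound follows from Theorem 3 with $\omega=\delta=1/4$.

For the lower bound, both parameters in Theorem 4 satisfy Assumption 1. Since $Ck\alpha\le\sqrt\alpha$ and $m\ge5$, both parts of that theorem apply at $T=\alpha^{-m/2}\ge\alpha^{-k/25}$. Under one of the two laws, any estimator misclassifies the suspect with probability at least $0.495$. It therefore fails with probability at least $0.395$. ∎

### A.5 Theorem 5: Hiding a whole group

Our rule will ignore actor identities. Under both laws these are then independent and uniform, so it suffices to compare the pooled streams.

Under $P_0$ the pooled intensity is $k+v_t$, where $v$ decays at rate 2 and jumps by $1/4$. Under $P_1$ it is $k+X_t$, where $X$ decays at rate 1 and jumps by $Z_n/2$. The trace $v$ is computable from either stream. We keep the law of $X$ given the stream close to $g_v$, the normal density with mean and variance $v$.

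**Step 1. Between events.** The moment generating function of $g_v$ is $e^{v(\xi+\xi^2/2)}$. Comparing transforms gives

$$
-2v\,\partial_vg_v-(k+v)g_v=\partial_x(xg_v)-(k+x)g_v. \tag{18}
$$

Thus decay of $X$, with killing at rate $k+X$, carries $g_v$ along $\dot v=-2v$ and removes mass at rate $k+v$.

**Step 2. At an event.** Let $1\le v\le k/4$, $r=v/(k+v)\le1/5$ and $y=(x-v)/v$. An event reweights $g_v$ to $g^*=(1+ry)g_v$. We want to turn $g^*$ into $g_{v+1/4}$ by moving part of its mass up by $1/2$. Define

$$
\psi(\xi)=\frac{e^{\xi/4+\xi^2/8}-1-r\xi}{e^{\xi/2}-1},\qquad H(x)=\frac1{2\pi\mathrm i}\int_{-\mathrm i}^{\mathrm i}\psi(\xi)\,e^{v(\xi^2/2-\xi y)}\,d\xi .
$$

The function $\psi$ is analytic and bounded on $|\xi|\le3$, uniformly in $r$, and $\psi(0)=\frac12-2r\in[\frac1{10},\frac12]$. The function $H$ is real. Fourier inversion gives, uniformly in $x$,

$$
g^*(x)-H(x)+H(x-\tfrac12)=g_{v+1/4}(x)+O(e^{-v/2}). \tag{19}
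$$

For $|y|\le\eta\le1/2$, move the contour to $\operatorname{Re}\xi=y$. The two horizontal pieces contribute $O(e^{-v/2})$, so

$$
H(x)=\frac{e^{-vy^2/2}}{2\pi}\int_{-1}^1\psi(y+\mathrm it)e^{-vt^2/2}\,dt+O(e^{-v/2})=g_v(x)\big(\psi(0)+O(\eta+v^{-1/2})\big).
$$

Fix $\eta$ small and $v_*$ large. Then $p_v(x)=H(x)/g^*(x)$ lies in $(0,1)$ when $|y|\le\eta$ and $v_*\le v\le k/4$. Set $p_v(x)=0$ in all other cases. The rule makes the new event active with probability $p_v(X)$, evaluated just before the event.

Use (19) where both $x$ and $x-\frac12$ are within $\eta v$ of $v$, and Gaussian tail bounds elsewhere. Since also $\|g^*\|_1\le2$, for all $v>0$ we obtain

$$
\big\|(1-p_v)g^*_++(p_vg^*_+)(\cdot-\tfrac12)-g_{v+1/4}\big\|_1+\|g^*_-\|_1\le C\big(e^{-cv}+\mathbf 1\{v>k/4\}\big). \tag{20}
$$

**Step 3. Accumulated error.** First start the two systems from $v_0=k^{1/4}$ and $X_0\sim g_{v_0}$, giving the second the intensity $(k+X)_+$. Consider the measure on pairs (history, $X_t$) obtained by drawing the history from the static system and then drawing $X_t\sim g_{v_t}$.

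By (18) and (20), this measure solves the forward equation of the switching system up to a source term of total variation at most

$$
d(t)=C\,\mathbb E_0\big[(k+v_t)\big(e^{-cv_t}+\mathbf 1\{v_t>k/4\}\big)\big].
$$

The switching system is a nonexplosive Markov process on these pairs, so its transition operators contract total variation. By Duhamel's formula, the observed laws differ by at most $\int_0^Td(t)\,dt$.

The static stream contains a Poisson process of rate $k$. Hence

$$
\mathbb E_0[(k+v_t)e^{-cv_t}]\le Ck\exp\big(-c'\{v_0e^{-2t}+k\min(t,1)\}\big).
$$

Since $e^{1/4}-1\le0.3$, the generator of $v$ sends $e^v$ to at most

$$
(0.3k-1.7v)e^v\le-0.04ke^v+0.34ke^{k/5}.
$$

So $\mathbb E_0e^{v_t}\le Ce^{k/5}$, and $\mathbb E_0[k+v_t;\,v_t>k/4]\le Cke^{-k/20}$. Altogether,

$$
\int_0^Td(t)\,dt\le Ce^{-c''v_0}+CkTe^{-c''k},
$$

which tends to zero for $T=e^{c''k/2}$.

**Step 4. Empty start and exposure.** In the actual model, the actors draw $X_0$ privately and run the same rule, including $X_0$ and $v_0$ in their own copies of the traces. The actual intensities lack only the terms $v_0e^{-2t}$ and $X_0e^{-t}$.

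The relative entropy between point processes with intensities $\lambda$ and $\tilde\lambda$ is at most $\mathbb E\int(\lambda-\tilde\lambda)^2/\tilde\lambda$. On the event $0\le X_0\le2v_0$, whose probability tends to one, removing the initial terms therefore costs relative entropy $O(v_0^2/k)\to0$. Pinsker's inequality proves the total variation claim.

Finally, integrating the static intensity gives $N(T)/(kT)\to8/7$ in probability under $P_0$, and hence under $P_1$. Under $P_1$ we have $N(T)=kT+A/2+o_{\mathbb P}(kT)$, where $A$ counts the active-born events. So $A/(kT)\to2/7$. Actor identities are independent and uniform. With probability tending to one, every actor therefore has $(2/7+o(1))T$ active-born events and $(6/7+o(1))T$ dormant-born events. ∎
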